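# Decentralized Tracking of Independently Drifting Parameters Is Nearly Bayes-Optimal on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much tracking performance a network loses by having no fusion center. The parameter consists of independently drifting blocks, samples arrive at Poisson times, and agents that measure a common block are neighbors. Messages of unrestricted size take time $h$ per hop, and the model and initial state are known. We bound the loss, measured in logarithmic excess risk, independently of the network's size and topology and of the time horizon. For arbitrary random walks under linear measurements with arbitrary noise, it is a factor of at most $e^{2\sqrt{\rho h}}$, where $\rho\le 1/h$ is a local sampling rate. For stationary Markov drift and general likelihoods, we obtain additive bounds that vanish with $h$. These require either observed change times and bounded information per sample, or finite alphabets, positive transition rates and a direct noisy measurement of each block. For finite alphabets and sparse, bounded-rate measurements, it follows that near-Bayes tracking over a fixed horizon costs a constant per sample, for any measurement structure. The proofs tilt the time axis, so that one agent can simulate exactly the data of a slightly handicapped fusion center.

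**Index Terms.** Online learning, tracking performance, decentralized learning, non-stationary environment, Bayesian filtering.

## I. Problem Formulation

A learner that follows a drifting parameter must act on the data that have reached it. In a large network, data from distant agents are obsolete on arrival. Yet distant data can be decisive, as they are in decoding and community detection. Vlaski, Rizk and Sayed [1] bound the tracking error of mean-square contractive learners, including multitask diffusion, under random-walk drift. Such bounds do not say whether *any* decentralized learner can approach the best centralized one. We answer this question for multitask networks in which agents share parameters with their neighbors.

The parameter $w(t)=(w_1(t),\dots,w_M(t))$ consists of $M$ blocks that drift independently in continuous time. A sample consists of a time $t_i$, a regressor $u_i$ and a label $d_i$. The pairs $(t_i,u_i)$ form a Poisson process, independent of $w$, with intensity $dt\,\Lambda(du)$ for a finite measure $\Lambda$. The expected number of samples in $(0,T]$ is $n\triangleq T|\Lambda|$.

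Each regressor $u$ specifies a nonempty set $S(u)$ of blocks and the agent $k(u)\in\{1,\dots,K\}$ that collects the sample. Labels are conditionally independent, with

$$d_i\sim P\big(\cdot\mid u_i,\;w_{S(u_i)}(t_i)\big). \tag{1}$$

Two regressors *interact* if they share a block. We say that the *interaction rate* is at most $\rho$ if

$$\Lambda\{u':S(u')\cap S(u)\neq\emptyset\}\le\rho\qquad\text{for all }u. \tag{2}$$

The agents communicate over a graph. We require only that distinct agents with interacting regressors be neighbors. This excludes a single parameter shared by distant agents. Agents forward everything they receive, at latency $h>0$ per link. At time $t$, agent $k$ therefore holds the samples with

$$t_i+h\,\mathrm{dist}(k,k(u_i))<t. \tag{3}$$

All learners know the model and, unless stated otherwise, $w(0)$.

We call the sample times and regressors the *design*. Information quantities are conditional on the design and on $w(0)$ unless indicated otherwise. This gives an agent no advantage, since the times and regressors of unseen samples do not affect its posterior.

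**Definition 1 (Excess risk).** Let $d$ be a fresh label for regressor $u$ at time $t$. The smallest logarithmic excess risk attainable from data $\mathcal F$ is

$$\mathrm{ER}(t,u\mid\mathcal F)\triangleq\mathbb E\log\frac{P(d\mid u,w(t))}{P(d\mid u,\mathcal F)}=I(d;w(t)\mid\mathcal F).$$

Its cumulative value is $\int_0^T\!\int \mathrm{ER}\;\Lambda(du)\,dt$. We write $\mathcal E_{\rm cen}(T)$ for this value when $\mathcal F$ contains all samples before $t$, and $\mathcal E_{\rm dec}(T)$ when $\mathcal F$ contains the samples (3) held by agent $k(u)$. ∎

We use two standard facts.

**(F1)** If $\mathcal F'$ is computed from $\mathcal F$ and independent randomness, then $\mathrm{ER}(t,u\mid\mathcal F)\le \mathrm{ER}(t,u\mid\mathcal F')$. When $\mathcal F'\subset\mathcal F$, the increase is the expected Kullback–Leibler divergence between the two predictive distributions.

**(F2)** By the chain rule, the information that a set of labels carries about $w$ is the expected sum of their excess risks, each given its predecessors. Mecke's formula [2, Thm. 4.1] turns this sum into an integral. It states that $\mathbb E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\mathbb E f(z,\Pi)\,\mu(dz)$ for $f\geq 0$ and a Poisson process $\Pi$ of intensity $\mu$. In particular,

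$$\mathcal E_{\rm cen}(T)=I\big(w;\ \text{all labels in }(0,T]\big). \tag{4}$$

By (F1), $\mathcal E_{\rm cen}\le\mathcal E_{\rm dec}$, and a small gap means that the agents' predictive distributions nearly agree with those of the fusion center. Theorem 1 bounds the gap in three drift models, uniformly over networks and horizons. Such uniformity is not automatic. Section IV shows that it fails for every $h>0$ if the blocks change simultaneously.

### A. Related Works

For strongly convex risks and small step-sizes, diffusion strategies match centralized stochastic gradient descent in steady state [3], [4]. Multitask and overlapping-block formulations are studied in [5], [6]. These results compare particular recursions on a fixed network. Our benchmark is the Bayes-optimal filter, and we assume no convexity or contraction. In exchange, we do not limit message sizes.

Local approximations of high-dimensional filters have dimension-free guarantees under weak-interaction conditions [7], [8]. Strong interactions can produce phase transitions [9]. In static estimation, El Alaoui and Montanari [10] show that local algorithms with a little side information are optimal on amenable graphs, and that this can fail on random regular graphs. We need neither weak interactions nor amenability. Message-passing trackers have been developed for dynamic compressed sensing [11] and dynamic communities [12].

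The closest idea is threshold saturation by spatial coupling [13]–[15]. There, a known boundary lets message passing reach the optimal threshold of a designed random ensemble, and the proofs rest on density or state evolution. In our setting the time axis provides the coupling. Since no such evolution equation is available on a general graph, we shift the data themselves. The slowly varying shift that we use resembles the spin-wave deformations associated with the Mermin–Wagner theorem [16].

## II. Tracking Analysis

### A. Non-stationary environments

We consider three alternative models. The first is a continuous-time form of the random walk and linear regression model in [1].

**Assumption 1 (Random walk).** Each block has stationary independent increments, independent of $w(0)$, in $\mathbb R^m$ or $\mathbb Z_q^m$. The regressor specifies matrices $U_\ell$, and

$$d=\sum_{\ell\in S(u)}U_\ell\,w_\ell(t)+v, \tag{5}$$

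modulo $q$ in the discrete case. The noise $v$ is independent of $w$, and its law may depend on $u$. The interaction rate is at most $\rho$. ∎

The increments may be biased, sparse or heavy-tailed, and the noise is arbitrary. The next two models admit nonlinear likelihoods, such as the logistic one.

**Assumption 2 (Observed change times).** Each block has its own clock, a stationary simple point process of rate $\nu_\ell$. At each tick, the block takes one step of a stationary Markov chain. All clocks and chains are independent, and each agent observes the clocks of the blocks it measures. For every $u$, we have $\sum_{\ell\in S(u)}\nu_\ell\le\nu$, and the unconditional information $I(d;w(t))$ is at most $B$. ∎

An example is block fading with independent, uniformly distributed frame offsets. For labels in a finite set $\mathcal D$, one may take $B=\log|\mathcal D|$. Under Assumption 2 we include the ticks in the design. A posterior needs only the tick counts of the blocks at the times they were sampled, and these counts travel with the samples.

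**Assumption 3 (Hidden change times).** Each block is a stationary continuous-time Markov chain on a finite set $\mathcal S$, with all off-diagonal rates in $[\nu_-,\nu_+]$ and $\nu_->0$. Labels lie in a finite set $\mathcal D$, $|S(u)|\le p$, and the interaction rate is at most $\rho$. Each block $\ell$ has a *probe*: a regressor with $S(u)=\{\ell\}$, rate at least $\lambda>0$, and likelihood matrix $P_0=[P_0(d\mid w)]_{w,d}$ with linearly independent rows. ∎

Probes may be rare and noisy. The likelihoods of all other regressors are unrestricted.

### B. Tilting the time axis

An agent sees a distant part of the network as it was some time ago. The blocks are independent and the model is homogeneous in time, so this delayed view is itself a plausible present state of the network. The agent can treat arrival times as if they were sampling times. Delays across the network may be large, but the delays of samples that share a block differ by at most $h$. Only this local discrepancy needs repair.

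Fix $T$ and a test pair $(t,u_0)$ with $0<t\le T$. Extend the model and the sampling to negative times. Under Assumptions 2 and 3 use the stationary extension, and under Assumption 1 set $w(s)=w(0)$ for $s<0$. By the Markov property, revealing the path and the labels at negative times changes no excess risk. We call these data *free*.

Let $\mathcal L$ be the unordered list of regressors with $|S(u)|\ge2$ sampled during $[-2T,t)$, without their times.

**Definition 2 (Tilt).** A tilt consists of delays $\theta_\ell,\tau(u)\in[0,T]$, determined by $(t,u_0,\mathcal L)$, such that $\theta_\ell=0$ for $\ell\in S(u_0)$ and

$$\theta_\ell\le\tau(u)\le\theta_\ell+h\qquad\text{for }\ell\in S(u), \tag{6}$$

whenever $u\in\mathcal L$ or $|S(u)|=1$. Its *cone* is the set of samples with $0<t_i<t-\tau(u_i)$. Given a tilt for every test pair, $\mathcal E_{\rm cone}(T)$ denotes the cumulative excess risk of predicting from the cones. ∎

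The network provides the tilt

$$\tau(u)=\min\{T,\;h\,\mathrm{dist}(k(u_0),k(u))\},\qquad \theta_\ell=\min_{u:\,\ell\in S(u)}\tau(u). \tag{7}$$

Its cone is exactly (3), so in this case $\mathcal E_{\rm cone}=\mathcal E_{\rm dec}$. Dependence on $\mathcal L$ is needed only in Section III-C.

For the samples in $[-2T,t)$, and for each block, define

$$a_i\triangleq t_i+\tau(u_i),\qquad x_\ell(a)\triangleq w_\ell(a-\theta_\ell).$$

We call $a_i$ the *arrival time*. Every sample with $a_i<t$ is in the cone or is free. Moreover,

$$w_\ell(t_i)=x_\ell(a_i-\delta_{i\ell}),\qquad \delta_{i\ell}\triangleq\tau(u_i)-\theta_\ell\in[0,h],\quad \ell\in S(u_i). \tag{8}$$

The values $x(a)$ for $a\le0$ are free, and $x_\ell=w_\ell$ for $\ell\in S(u_0)$.

**Lemma 1 (Invariance).** *Given $\mathcal L$, the points $(a_i,u_i)$ with $-T<a_i<t$ have the same law as when $\tau\equiv0$. In particular, they form a Poisson process of intensity $da\,\Lambda(du)$. Under Assumption 2 or 3, the process $x$, together with its shifted clocks if present, has the law of $w$ and is independent of these points and of $\mathcal L$.*

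*Proof.* Given $\mathcal L$, the delays are fixed, and the times of the listed samples are independent and uniform on $[-2T,t)$. This interval contains $(-T-\tau,t-\tau)$ for every $\tau\in[0,T]$. Hence each arrival time has density $1/(t+2T)$ on $(-T,t)$, whatever its delay. The single-block samples form a Poisson process independent of $\mathcal L$, and the shift preserves its intensity on the same window. Finally, shifting independent stationary processes by separate fixed amounts preserves their joint law. ∎

### C. Tracking performance

**Theorem 1 (Cost of decentralization).** *For every network and every choice of tilts, and in particular for $\mathcal E_{\rm cone}=\mathcal E_{\rm dec}$, the following hold.*

*(a) Under Assumption 1, if $\rho h\le1$, then for all $T>0$,*

$$\mathcal E_{\rm cone}(T)\le e^{2\sqrt{\rho h}}\;\mathcal E_{\rm cen}(T). \tag{9}$$

*(b) Under Assumption 2, for all $T>0$,*

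$$\mathcal E_{\rm cone}(T)\le\mathcal E_{\rm cen}(T)+B\nu h\,n. \tag{10}$$

*(c) Under Assumption 3, for all $T\ge1$,*

$$\mathcal E_{\rm cone}(T)\le\mathcal E_{\rm cen}(T)+C\,h^{1/(2p+2)}\,n, \tag{11}$$

*where $C$ depends only on $p,\rho,\lambda,\nu_-,\nu_+$ and $P_0$.*

In each part we define a centralized *reference experiment* that does not depend on the tilt. We show that every cone can simulate it exactly, and we bound its cumulative risk by (F2). We begin with the simplest case.

*Proof of (b).* In the reference experiment, a sample $(a,u)$ is *retained* if no block of $S(u)$ ticks during $(a-h,a]$. The reference learner holds the initial state and all earlier retained samples. Let $R(t,u)$ be its excess risk.

Apply the retention rule to the points $(a_i,u_i)$ in $(0,t)$, using the clocks of $x$. By (8), a retained label has law $P(\cdot\mid u_i,x(a_i))$. The test label has law $P(\cdot\mid u_0,x(t))$, and $x(0)$ is free. By Lemma 1, these variables have exactly the joint law of the reference experiment. Thus (F1) gives

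$$\mathrm{ER}(t,u_0\mid\text{cone})\le R(t,u_0).$$

Now split $\int_0^T\!\int R\,\Lambda(du)\,dt$ according to whether a sample at $(t,u)$ would be retained. By (F2), the retained part equals the information in the retained labels, which is at most $\mathcal E_{\rm cen}(T)$ by (4). The complementary event depends only on the design and has probability at most $\nu h$. On that event the conditional excess risk is at most $B$, by (F1). This proves (10). ∎

*Proof of (a).* Subtracting known terms, assume $w(0)=0$. Put $\eta=\sqrt{h/\rho}\ge h$ and $\epsilon=h/\eta=\sqrt{\rho h}$.

*Step 1: Faster drift costs at most proportionally.* Let $F(s)$ be the information (4) when all walks run at speed $s$. Then $F(0)=0$ and $F(1)=\mathcal E_{\rm cen}(T)$, which we may assume finite. A walk at speed $s+r$ is the sum of independent walks $w'$ and $w''$ at speeds $s$ and $r$. By (5) and the chain rule,

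$$F(s+r)=I(w'';\text{labels})+I(w';\text{labels}\mid w'')=G_r(s)+F(s),$$

where $G_r(s)\triangleq I(w'';\text{labels})$. Raising $s$ adds independent noise to the labels, so $G_r(s)$ is nonincreasing in $s$. This is the familiar submodularity of the entropy of sums [17]. The increments of $F$ along any uniform grid are therefore nonnegative and nonincreasing. It follows, first for rational $\epsilon$ and then by monotonicity, that

$$F(1+\epsilon)\le(1+\epsilon)\,\mathcal E_{\rm cen}(T). \tag{12}$$

*Step 2: The reference experiment.* Let the walks run at speed $1+\epsilon$. Define

$$Z(a,u)\triangleq\{(a',u'):\ \max\{0,a-\eta\}<a'<a,\ \ u'\text{ interacts with }u\}.$$

Retain a sample $(a,u)$ if $Z(a,u)$ contains no sample. This event has probability at least $e^{-\rho\eta}$. Let $R(t,u)$ be the excess risk given the retained samples before $t$, conditional on $Z(t,u)$ being empty. Retention depends only on earlier points, so (F2) yields

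$$e^{-\rho\eta}\int_0^T\!\!\int R(t,u)\,\Lambda(du)\,dt\le I(w;\text{retained labels})\le F(1+\epsilon). \tag{13}$$

*Step 3: Simulation.* Take the points $(a_i,u_i)$ in $(0,t)$ and delete those in $Z(t,u_0)$. By Lemma 1, the result has the law of the Poisson process conditioned on $Z(t,u_0)$ being empty. Apply the retention rule, and append the test sample with true time and arrival time both equal to $t$.

Fix a block $\ell$. Renumber the samples in this collection that involve $\ell$ so that $a_1<a_2<\cdots$. Set $t_j^+=\max\{t_j,0\}$ and $a_0=t_0^+=0$. Consecutive samples arrive at least $\eta\ge h$ apart. By (6), their delays differ by at most $h=\epsilon\eta$. Also $t_1^+\le a_1$. Hence

$$0\le t_j^+-t_{j-1}^+\le(1+\epsilon)(a_j-a_{j-1})\qquad\text{for all }j\ge1. \tag{14}$$

So the true walk has moved for no longer than the reference requires, and the learner can supply the remainder. It generates independent increments $z_{\ell,j}-z_{\ell,j-1}$ of the walk of block $\ell$, with $z_{\ell,0}=0$, of durations

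$$(1+\epsilon)(a_j-a_{j-1})-(t_j^+-t_{j-1}^+)\ge0.$$

Given the design, the sequence $w_\ell(t_j^+)+z_{\ell,j}$ has the law of the faster walk at the times $a_j$. These sequences are independent across blocks.

Add the known terms $U_\ell z_{\ell,j}$ to the corresponding labels. By (5), the modified labels, including the test label, have exactly the reference law. Adding a known term to the test label does not change its excess risk. Therefore $\mathrm{ER}(t,u_0\mid\text{cone})\le R(t,u_0)$. Together with (12) and (13), this gives the factor $e^{\rho\eta}(1+\epsilon)\le e^{2\sqrt{\rho h}}$. ∎

In the third model, the learner can neither see the changes nor add drift. It uses rare groups of probes to cancel the effect of the tilt on the law of each label.

*Proof of (c).* All constants below depend only on the parameters listed in the theorem. Since excess risks are at most $\log|\mathcal D|$, we may assume that $h$ is small. Define a slot length $\eta\le1$ by

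$$h=c_0\,\eta^{2p+1},$$

where $c_0>0$ is a sufficiently small constant.

Every transition probability of a block over time $\eta$ is at least a constant times $\eta$. Consequently, given the values of a block at both ends of a slot, its expected number of jumps in a subinterval of length $s$ is at most

$$c_1s/\eta \tag{15}$$

for some $c_1\ge1$. Put $b=1/(8c_1)$. We may assume $h\le b\eta/2$.

*Step 1: The reference experiment.* By independent thinning, *reserve* probes of each block at rate $\lambda\eta$. The remaining samples are *ordinary*. Their intensity $\Lambda'$ satisfies $|\Lambda|-|\Lambda'|\le\eta|\Lambda|$.

Divide time into slots of length $\eta$. Retain an ordinary sample if it arrives at least $h$ after its slot begins and interacts with no other ordinary sample in that slot. Order the retained samples within each slot by independent uniform marks.

The reference learner sees the slot, regressor and mark of each retained sample, but not its exact time. We call this the *coarse design*, and it replaces the design in all reference quantities. Each label is independently replaced by a uniform element of $\mathcal D$ with probability

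$$\gamma\triangleq\big(1-e^{-\lambda\eta(b\eta-h)}\big)^p\asymp\eta^{2p}.$$

Let $A$ collect the values of all blocks at the slot boundaries. Given $A$, the paths are independent across blocks and slots. Retained samples in one slot use disjoint blocks. Given $A$ and the coarse design, the reference labels are thus independent, with laws

$$Q(d\mid u,A)=(1-\gamma)\bar P(d\mid u,A)+\gamma/|\mathcal D|. \tag{16}$$

Here $\bar P$ averages (1) over the path and over a uniform time in the admissible part of the slot. It depends on $A$ only through the values of the blocks of $S(u)$ at the two ends of that slot.

Let $R_j(u)$ be the information about $A$ in an additional retained label, with regressor $u$ and a uniform mark in slot $j$, given its predecessors. Here we condition on no ordinary sample in that slot interacting with $u$. The chain rule, Mecke's formula and data processing give

$$(\eta-h)\,e^{-\rho\eta}\sum_{j=1}^{\lfloor T/\eta\rfloor}\int R_j(u)\,\Lambda'(du)\le\mathcal E_{\rm cen}(T). \tag{17}$$

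*Step 2: Simulation.* Suppose $(j-1)\eta<t\le j\eta$. Lay out $j$ slots in arrival time, ending at $t$, and take $A$ from the process $x$. The first slot starts in $(-T,0]$, so its initial state is free. Delete the ordinary samples in the last slot that interact with $u_0$, and apply the retention rule. By Lemma 1, the coarse design has the required law. We now condition on it and on $\mathcal L$.

Consider a retained sample $i$. By (8), it sees $x$ at times within its slot. Averaged over its arrival time, its label has a law $P_i(d\mid A)$ that the learner can compute from the tilt. By (15),

$$|P_i(d\mid A)-\bar P(d\mid u_i,A)|\le p\,c_1h/\eta. \tag{18}$$

Measure time from the start of the slot. Let $E_i$ be the event that every block of $S(u_i)$ has a reserved probe arriving in $(h,b\eta]$ and another in $(\eta-b\eta+h,\eta]$. Thin $E_i$ with an independent coin so that its probability is exactly $\gamma$. This event is independent of $x$, $a_i$ and $d_i$.

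On $E_i$, use the first probe in each window, and condition on their times. By (8), the two probes of a block see states within $b\eta$ of the two ends of the slot. Consider the stochastic matrix that maps the pair of end values to the law of this pair of states. By (15), its diagonal entries are at least $3/4$, so its inverse has $\infty$-norm at most $2$. The matrix $P_0$ has a right inverse, whose $\infty$-norm we denote by $\beta\ge1$.

Taking tensor products of these inverses, we obtain a linear map $f\mapsto\psi$ from functions of the end values of $S(u_i)$ to functions of the probe labels, such that

$$\mathbb E[\psi\mid A]=f(A),\qquad\|\psi\|_\infty\le(2\beta^2)^p\|f\|_\infty.$$

For each $d\in\mathcal D$, apply this map to

$$f_d(A)=\frac{1-\gamma}{\gamma}\big(\bar P(d\mid u_i,A)-P_i(d\mid A)\big).$$

Linearity gives $\sum_d\psi_d=0$. By (18), $\|\psi_d\|_\infty=O(h/\eta^{2p+1})$, which is at most $1/|\mathcal D|$ when $c_0$ is small. Hence $1/|\mathcal D|+\psi_d$ is a probability distribution on $\mathcal D$.

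On $E_i$, output a label drawn from this distribution. Otherwise output $d_i$. Given $A$, the output has law

$$(1-\gamma)P_i+\gamma\big(1/|\mathcal D|+f_d\big)=(1-\gamma)\bar P+\gamma/|\mathcal D|=Q.$$

Different retained samples use disjoint block–slot pairs, so their outputs are conditionally independent. The simulation is exact.

*Step 3: The test label.* Draw a uniform mark for the test sample. Let $\mathcal R$ consist of the initial state, the coarse design and the simulated labels that precede this mark. Couple the test label $d_0$ with a reference label $d_0'$ for $u_0$ in the last slot. They can be made to agree unless a block of $S(u_0)$ jumps in that slot or the uniform replacement occurs. This has probability $O(\eta)$.

Since $A$ contains $w_{S(u_0)}(t)$, and no retained sample in the last slot uses these blocks,

$$\mathrm{ER}(t,u_0\mid\text{cone})\le H(d_0\mid\mathcal R)-H(d_0\mid A),\qquad R_j(u_0)=H(d_0'\mid\mathcal R)-H(d_0'\mid A).$$

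By Fano's inequality, corresponding entropies differ by $O(\eta\log(2/\eta))$. Thus

$$\mathrm{ER}(t,u_0\mid\text{cone})\le R_j(u_0)+O(\eta\log(2/\eta)).$$

Integrate this bound and use (17). Both sides' risks are at most $\log|\mathcal D|$. Hence the reserved probes, the last incomplete slot, and the replacement of $(\eta-h)e^{-\rho\eta}$ by $\eta$ each cost $O(\eta n)$. The total gap is $O(n\,\eta\log(2/\eta))=O(n\,h^{1/(2p+2)})$. ∎

None of the three bounds involves the number of agents, the diameter or a spectral gap. The factor in (9) is also independent of the block dimension and of the drift and noise laws.

## III. Application to Learning Algorithms

### A. Steady-State Performance from an Unknown Start

On a finite network, knowledge of a discrete initial state affects only the transient.

**Corollary 1 (Unknown initial state).** *Assume one of the cases of Theorem 1, but suppose that no learner knows $w(0)$, which has finite entropy. Then the corresponding bound holds for $\mathcal E_{\rm dec}$ with the additional term $K\,H(w(0))$. The long-run excess risks per sample, $\limsup_{T\to\infty}\mathcal E(T)/n$, therefore obey the bounds of Theorem 1 unchanged.*

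*Proof.* Withholding $w(0)$ cannot lower the centralized risk. It raises an agent's excess risk on a label $d$ by $I(d;w(0)\mid\mathcal F)$, where $\mathcal F$ denotes its data without $w(0)$. These data grow with time and include the agent's own earlier labels. By the chain rule, the increases for one agent sum to at most $H(w(0))$. Sum over agents. ∎

### B. Mean-Square Deviation in Multitask Networks

The gap in excess risk also controls the mean-square deviation studied in [1]. Suppose that the blocks are real vectors, and that each block $\ell$ has a single-block regressor of rate at least $\lambda$. Suppose also that some function $\phi$ of its label satisfies

$$\mathbb E[\phi(d)\mid w(t)]=w_\ell(t),\qquad \mathbb E\|\phi(d)-y_\ell(t)\|^4\le m_4 \tag{19}$$

for all $t$, where $y_\ell(t)$ is any vector computed from the data of the collecting agent.

Under Assumption 3, this holds with $y_\ell=0$, because $P_0$ has a right inverse. Under Assumption 1, it holds for measurements $d=w_\ell+v$ with zero-mean noise, provided the noise and the unit-time increments have bounded fourth moments. In that case take $y_\ell$ to be the previous such label, or $w_\ell(0)$ if there is none.

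Let $\mathrm{MSD}^{\rm dec}_\ell(t)$ and $\mathrm{MSD}^{\rm cen}_\ell(t)$ be the smallest mean-square errors for $w_\ell(t)$ attainable by that agent and by the fusion center.

**Corollary 2 (Mean-square deviation).** *If (19) holds and $\mathcal E_{\rm cen}(T)<\infty$, then*

$$\frac1{MT}\sum_{\ell=1}^M\int_0^T\big(\mathrm{MSD}^{\rm dec}_\ell-\mathrm{MSD}^{\rm cen}_\ell\big)\,dt\le4\sqrt{\frac{2m_4\,\big(\mathcal E_{\rm dec}(T)-\mathcal E_{\rm cen}(T)\big)}{\lambda MT}}. \tag{20}$$

*Proof.* Put $Y=\phi(d)-y_\ell(t)$. By orthogonality, the integrand is the squared $L^2$ norm of $\mathbb E[Y\mid\mathcal F_{\rm cen}]-\mathbb E[Y\mid\mathcal F_{\rm dec}]$, and this difference is an orthogonal projection of $Y$. Let $D_\ell(t)$ be the expected divergence between the two predictive laws of $d$.

Split $Y$ according to whether $\|Y\|\le r$. By Pinsker's inequality, the bounded part contributes at most $r\sqrt{2D_\ell}$ to the norm. The remainder contributes at most $\sqrt{m_4}/r$. Optimizing over $r$ bounds the integrand by $4\sqrt{2m_4D_\ell}$. By (F1), $\lambda\sum_\ell\int_0^T D_\ell\,dt\le\mathcal E_{\rm dec}-\mathcal E_{\rm cen}$. Jensen's inequality completes the proof. ∎

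### C. Near-Optimal Tracking at Constant Cost per Sample

A direct implementation of the Bayes filter has cost exponential in $M$. Sparse models of the form (1) include noisy parities and planted constraint satisfaction, whose static versions are believed to have computationally hard regimes [18]. Theorem 1 shows that no such regime arises when tracking from a known start over a fixed horizon.

**Corollary 3 (Constant cost per sample).** *Suppose that one of Assumptions 1–3 holds and $w(0)$ is known. Suppose that blocks and labels take values in fixed finite sets, that $|S(u)|\le p$, and that the interaction rate is at most $\rho$. For every $T\ge1$ and $\epsilon>0$, there is an online learner with cumulative excess risk at most*

$$\mathcal E_{\rm cen}(T)+\epsilon n$$

*that uses a bounded number of operations per sample. The bound depends on $T$, $\epsilon$ and the constants in the hypotheses, but not on $M$ or otherwise on $\Lambda$. Arithmetic, memory access and the evaluation of a likelihood or transition probability each count as one operation.*

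*Proof.* Let $\mathcal D$ be the label set. Since $\mathcal E_{\rm cen}\le n\log|\mathcal D|$, we can choose $h$ so that the gap in Theorem 1 is at most $\epsilon n/2$. Join two blocks when some regressor in $\mathcal L$ contains both. With distances taken in this graph, set

$$\theta_\ell=\min\{T,\;h\,\mathrm{dist}(S(u_0),\ell)\},\qquad\tau(u)=\max_{\ell\in S(u)}\theta_\ell.$$

This is a tilt. Every sample in its cone is reached from $u_0$ by a chain of at most $L=\lceil T/h\rceil+1$ distinct, successively interacting samples in $[-2T,t)$. By (2) and repeated use of Mecke's formula, the expected number of such chains is at most $\sum_{r=1}^L(3\rho T)^r$.

Put $\epsilon'=\epsilon/(4\log|\mathcal D|)$. By Markov's inequality, there is a constant $N$ such that the cone has at most $N$ samples with probability at least $1-\epsilon'$. The blocks are independent, so only cone samples connected to $u_0$ through other cone samples affect the prediction. On this event, they all lie within $N$ interaction steps of $u_0$ among the samples in $(0,t)$. That neighborhood has expected size at most $\sum_{r=1}^N(\rho T)^r$. Hence it has at most some constant number $N'$ of samples with probability at least $1-\epsilon'$.

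The learner keeps a list of samples for each block and explores this neighborhood by breadth-first search. If it finds more than $N'$ samples, it stops and predicts uniformly. Otherwise it computes the exact predictive law given the neighborhood, by summing over the values of at most $p(N'+1)$ block–time pairs.

Both exceptional events depend only on the extended design. Outside them, (F1) shows that the learner does at least as well as the cone. On them, its excess risk is at most $\log|\mathcal D|$. They therefore add at most $\epsilon n/2$. ∎

When each block is sampled at a constant rate, a fixed horizon contains $\Theta(M)$ samples, so the total cost is linear in $M$. The horizon may span any fixed number of mixing times of the drift. The constant in the cost grows very rapidly with $T$ and $1/\epsilon$. Whether computation and message sizes can be bounded uniformly in $T$ remains open.

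## IV. Illustration of Theorem 1

### A. The Order in (10) Is Sharp

Let two neighboring agents observe one binary block without noise, each at rate $1/h$. The block is redrawn uniformly at observed Poisson times of rate $\nu\le1/h$. Consider a prediction by the first agent at a time $t\ge h$. With probability at least $c\nu h$, for an absolute constant $c>0$, all of the following occur:

- The last tick before $t$ lies in $(t-h,t-h/2)$.
- The second agent takes a sample in $(t-h/2,t)$.
- The first agent takes no sample in $(t-h,t)$.

The conditional excess risks are then $\log2$ for the agent and $0$ for the fusion center. The gap per sample is thus of order $\nu h$, as in (10).

### B. Simultaneous Drift Breaks the Result

We adapt an example of Ornstein and Weiss [19]. Place binary blocks on the $M$ vertices of a $4$-regular graph, and place an agent on each of its $2M$ edges. Agents are neighbors when their edges meet. At rate one, each agent observes the sum of its two blocks modulo $2$, without noise. Each block is redrawn uniformly once per unit time, at an observed, uniformly distributed phase.

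If the phases are independent, Theorem 1(b) bounds the gap per sample by $2h\log2$, on every such graph.

Now give all blocks the *same* phase. Fix any $h>0$, and take the girth large enough that the edges within $1/h$ hops of any agent form a tree. Sums along the edges of a tree are independent and uniform, and data from earlier periods are useless. Each agent therefore pays $\log2$ on its first sample in a period, for a total of $2M(1-e^{-1})\log2$ per period. The fusion center pays at most the entropy of the new parameter, $M\log2$. The long-run gap per sample is at least

$$\big(\tfrac12-e^{-1}\big)\log2>0,$$

however small $h$ is.

The same count, over the horizon $T=1$, applies to a stationary environment with an unknown uniform parameter. So the known start cannot be dropped from the finite-horizon bounds (9) and (10).

## References

[1] S. Vlaski, E. Rizk, and A. H. Sayed, "Tracking performance of online stochastic learners," *IEEE Signal Process. Lett.*, 2020. arXiv:2004.01942.

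[2] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[3] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, 2014.

[4] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part III: Comparison analysis," *IEEE Trans. Signal Process.*, 2015.

[5] R. Nassif, S. Vlaski, C. Richard, J. Chen, and A. H. Sayed, "Multitask learning over graphs," *IEEE Signal Process. Mag.*, 2020.

[6] S. A. Alghunaim and A. H. Sayed, "Distributed coupled multiagent stochastic optimization," *IEEE Trans. Autom. Control*, 2020.

[7] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?" *Ann. Appl. Probab.*, 2015.

[8] L. Rimella and N. Whiteley, "Exploiting locality in high-dimensional factorial hidden Markov models," *J. Mach. Learn. Res.*, 2022.

[9] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," *Electron. J. Probab.*, 2015.

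[10] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," *Probab. Theory Relat. Fields*, 2021.

[11] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Process.*, 2013.

[12] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel, "Detectability thresholds and optimal algorithms for community structure in dynamic networks," *Phys. Rev. X*, 2016.

[13] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

[14] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[15] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

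[16] N. D. Mermin and H. Wagner, "Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models," *Phys. Rev. Lett.*, 1966.

[17] M. Madiman, "On the entropy of sums," in *Proc. IEEE Inf. Theory Workshop*, 2008.

[18] L. Zdeborová and F. Krzakala, "Statistical physics of inference: Thresholds and algorithms," *Adv. Phys.*, 2016.

[19] D. S. Ornstein and B. Weiss, "Entropy and isomorphism theorems for actions of amenable groups," *J. Anal. Math.*, 1987.
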